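\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{geometry,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}^{n-1}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\scrD}{\mathscr{D}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\radon}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Is hidden smoothness the only way around \\ the curse of dimensionality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

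\section{Introduction}

Let $\Sigma_m$ denote the set of sums of $m$ ridge functions,
\[
\R^n\ni x\mapsto\sum_{j=1}^m a_j(\ip{w_j}{x})\qquad(a_j:\R\to\R,\ w_j\in\sphere).
\]
A shallow neural network with $m$ neurons has this form, whatever its activation function, weights and biases. Barron \cite{barron} found a large class of functions which such networks approximate at the rate $m^{-1/2}$ in every dimension. Schavemaker \cite{adz} proposed that this rate is paid for by nonclassical smoothness. His ADZ spaces use Mellin multipliers to recover from $f$ a density on the space of neurons, and they measure that density in a mixed norm which is $L_1$ in the direction $w$. He asked for further evidence for or against this explanation.

Conditions of this kind are only known to be sufficient. For smoothness to explain the rate it should also be necessary, and since the issue is the curse of dimensionality, the constants should not depend on $n$. The obstacle is that a network may have huge weights which nearly cancel.

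We prove such a converse. Let $\sfZ$ be the space whose unit ball is the closed convex hull of the elements of $\Sigma_3$ with $L_2$ norm at most one. Our main result (Theorem \ref{thm:main}) is the Bernstein inequality
\begin{equation}\label{eq:bernstein}
\|g\|_{\sfZ}\lesssim\sqrt m\,\log^c(2m)\,\|g\|_{L_2}\qquad\text{for all }g\in\Sigma_m .
\end{equation}
Neither $c$ nor the hidden constant depends on $n$, and nothing is assumed about the weights or about the separation of the directions. We prove \eqref{eq:bernstein} in two settings:
\begin{itemize}
\item arbitrary square integrable $a_j$, with inputs from a multivariate Student distribution with $\nu\in(0,3)\setminus\{1,2\}$ degrees of freedom. For $2<\nu<3$ this covers, with biases, every activation function of at most linear growth;
\item ReLU or Heaviside networks without biases, with Gaussian inputs.
\end{itemize}
The theorem also identifies $\sfZ$ as a smoothness space: its dual norm is a H\"older norm of the Radon transform. If $\sfA^b$ comprises the functions within $O(m^{-1/2}\log^{-b}m)$ of $\Sigma_m$, it follows that
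\begin{center}
$\sfA^{c+2}\subset\sfZ\subset\sfA^0$, with embedding constants independent of $n$.
\end{center}
Every slower power rate is characterized up to logarithms too (Corollary \ref{cor:rates}).

The restriction on $\nu$ reflects a real threshold. For $\nu>3$, and for arbitrary ridge functions with Gaussian inputs, \eqref{eq:bernstein} fails by a power of $m$, even if $\Sigma_3$ is replaced by any fixed $\Sigma_r$ (Theorem \ref{thm:strassen}). The counterexample comes from fast matrix multiplication.

The earlier work closest to ours is \cite{dnps,lmsx,lmx}. In \cite{dnps} the characterization of the approximation classes of shallow networks is posed as an open problem, and the sufficient conditions are weakened by renormalizing neurons of small norm. In \cite{lmsx,lmx} inverse theorems are obtained in fixed dimension for networks with prescribed, quasi-uniform inner parameters. We know of no published characterization for free neurons that is uniform in $n$. More comparisons follow in \S\,\ref{sec:discussion}.

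Notation is fixed in \S\,\ref{sec:conventions} and tools are collected in \S\,\ref{sec:prelims}. The spaces are defined in \S\,\ref{sec:spaces}. Section \ref{sec:base} proves the inequality at a single scale. Section \ref{sec:main} combines the scales, applies the result to the classical variation norm, and closes with a discussion. The appendices contain the counterexample and a spectral computation.

\section{Conventions}\label{sec:conventions}

\begin{itemize}
\item Functions and Hilbert spaces are real, $n\geq2$, and $Z$ is a standard Gaussian vector in $\R^n$. Tensor products carry the Hilbert--Schmidt norm.
\item The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameter $\nu$ of \S\,\ref{sec:settings}.
\item $H\coloneqq\frac{1+\nu}{2}\in(0,2)\setminus\{1\}$, $\ \beta\coloneqq1+\frac H2\in(H,2)$, and $c\coloneqq2+\frac{\beta}{2-\beta}=\frac{11-\nu}{3-\nu}$.
\item A \underline{scale} is an integer power of $2$. The letters $\sigma,\tau,t$ always denote scales, and $\sigma_j\coloneqq2^{-j}$.
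\item For $\psi$ on $\sphere$ and $h>0$, $\Delta_h\psi$ stands for any $\psi(w_+)-2\psi(w)+\psi(w_-)$ with $w_\pm=w\cos h\pm v\sin h$ and $w,v$ orthonormal.
\item $X\subset\R^n$ is a finite set. A \underline{measure} on $X$ is a sum $\mu=\sum_{x\in X}a_x\delta_x$ with coefficients in a Hilbert space. For $F$ with values in that space, $\mu(F)\coloneqq\sum_x\ip{a_x}{F(x)}$.
\item If $F$ is $C^2$ on the open $\sigma$-neighborhood of $X$, then
\[
|F|_{\sigma,X}\coloneqq\sup\bigl\{\sigma^r\|\partial_v^rF(x)\|:\ r\in\{0,1,2\},\ |v|=1,\ \operatorname{dist}(x,X)<\sigma\bigr\}.
\]
We write $|F|_{\sigma,y}$ if $X=\{y\}$. This quantity increases with $\sigma$ and $X$, and $|\phi F|_{\sigma,X}\leq4|\phi|_{\sigma,X}|F|_{\sigma,X}$ for scalar $\phi$.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\subsection{Gaussian energies}

For $K\geq0$ and $z\in\R^n$, the unit vectors
\begin{equation}\label{eq:fock}
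\Theta_{K,z}(x)\coloneqq e^{-K|x-z|^2}\bigoplus_{k\geq0}\frac{(2K)^{k/2}}{\sqrt{k!}}\,(x-z)^{\otimes k}
\end{equation}
have inner products $e^{-K|x-x'|^2}$. These do not depend on $z$, so $\Theta_{K,z}$ is the image of $\Theta_K\coloneqq\Theta_{K,0}$ under a linear isometry.

\begin{defn}
For a measure $\mu$ on $X$, let
\begin{align*}
\|\mu\|_K^2&\coloneqq\Bigl\|\sum_xa_x\otimes\Theta_K(x)\Bigr\|^2=\sum_{x,x'}\ip{a_x}{a_{x'}}e^{-K|x-x'|^2},\\
G(\mu,\sigma)^2&\coloneqq\int_1^4\|\mu\|_{u/\sigma^2}^2\,du,\qquad E(\mu,t)\coloneqq\sup_{\sigma\leq t}\,(\sigma/t)^\beta G(\mu,\sigma),\\
\Gamma(\mu,t)&\coloneqq\sup\{|\mu(F)|:|F|_{t,X}\leq1\}.
\end{align*}
\end{defn}
These are finite and satisfy the triangle inequality in $\mu$. Moreover,
\begin{equation}\label{eq:scaling}
E(\mu,\sigma)\leq(t/\sigma)^\beta E(\mu,t)\qquad\text{for }\sigma\leq t.
\end{equation}
We localize with the bumps
\[
\gamma_{z,t}(x)\coloneqq\Phi(|x-z|^2/t^2),\qquad\Phi(y)\coloneqq\frac13\int_1^4e^{-uy}\,du .
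\]

\begin{lem}\label{lem:energy}
Let $\gamma=\gamma_{z,t}$. Then

(a) $G(\mu,t)\lesssim\Gamma(\mu,t)$;

(b) $E(\gamma\mu,t)\lesssim E(\mu,t)$;

(c) $\|\sum_x\gamma(x)a_x\|+\|\sum_x\gamma(x)a_x\otimes(x-z)/t\|\lesssim G(\mu,t)$.
\end{lem}
\begin{proof}
(a) Let $K\leq4/t^2$ and $F(x)=\sum_{x'}e^{-K|x-x'|^2}a_{x'}$. Since $\|\partial_v^r\Theta_K\|^2$ equals $1$, $2K$, $12K^2$ for $r=0,1,2$, we have $|F|_{t,X}\lesssim\|\mu\|_K$. Now use $\mu(F)=\|\mu\|_K^2$.

(b) Pairing the last factor of $\sum_xa_x\otimes\Theta_K(x)\otimes\Theta_{K'}(x)$ with $\Theta_{K'}(z)$ shows that $\|e^{-K'|\cdot-z|^2}\mu\|_K\leq\|\mu\|_{K+K'}$. By Jensen's inequality, for $\sigma\leq t$,
\[
G(\gamma\mu,\sigma)^2\leq\int_1^8\|\mu\|^2_{u/\sigma^2}\,du\leq G(\mu,\sigma)^2+4G(\mu,\sigma/2)^2.
\]
(c) Keep the terms $k=0,1$ in \eqref{eq:fock} and average over $K\in[1/t^2,4/t^2]$.
\end{proof}

\subsection{A rank inequality}

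The factor $\sqrt m$ in \eqref{eq:bernstein} comes from the following operator form of Vyb\'iral's variant of the Schur product theorem \cite{vybiral}.

\begin{lem}\label{lem:rank}
If $M$ is a bounded operator between Hilbert spaces, then for all vectors $U_x,V_x$,
\[
\Bigl|\sum_{x\in X}\ip{U_x}{MV_x}\Bigr|^2\leq|X|\,\|M\|^2\sum_{x,x'\in X}\ip{U_x}{U_{x'}}\ip{V_x}{V_{x'}}.
\]
\end{lem}
\begin{proof}
Let $P$ project orthogonally onto the span of the $V_x$. The sum on the left is the Hilbert--Schmidt inner product of $\sum_xU_x\otimes V_x$ with $MP$, and $MP$ has rank at most $|X|$.
\end{proof}

\subsection{A partition of unity}

We glue local approximations by means of random partitions, in the spirit of \cite{leenaor}. Let $\hat z(x)$ be the point of $X$ nearest to $x$, with ties broken in a fixed order. The functions
\[
\phi_z^\sigma(x)\coloneqq\mathbb{P}\{\hat z(x+\sigma Z)=z\}\qquad(z\in X)
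\]
are smooth and sum to $1$.

\begin{lem}\label{lem:glue}
Let $m\geq\max(|X|,4)$ and $y\in X$. If $|F_z|_{\sigma,y}\leq(1+|z-y|/\sigma)^2$ for all $z\in X$, then $|\sum_z\phi^\sigma_zF_z|_{\sigma,y}\lesssim\log m$.
\end{lem}
\begin{proof}
Let $|x-y|<\sigma$ and $\hat z=\hat z(x+\sigma Z)$. As $\hat z$ is at least as near to $x+\sigma Z$ as $y$ is, $|\hat z-y|^2\leq2\ip{x+\sigma Z-y}{\hat z-y}$. Hence
\[
|\hat z-y|/\sigma\leq2+2W,\qquad W\coloneqq\max_{z\in X\setminus\{y\}}\frac{|\ip{Z}{z-y}|}{|z-y|}.
\]
The Gaussian tail bound gives $\E W^4\lesssim\log^2m$. Differentiating the Gaussian density gives $\sigma^r\partial_v^r\phi_z^\sigma(x)=\E[1_{\hat z=z}\mathrm{He}_r(\ip vZ)]$, where $\mathrm{He}_r$ is the $r$th Hermite polynomial. By Cauchy--Schwarz,
\[
\sum_z\sigma^r|\partial_v^r\phi_z^\sigma(x)|\,(1+|z-y|/\sigma)^2\lesssim\log m\qquad(r\leq2).
\]
The product rule finishes the proof.
\end{proof}

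\subsection{Taylor polynomials on the sphere}

Let $\psi$ be a smooth function from $\sphere$ to a Hilbert space. If $H>1$, let $L_z$ be its derivative at $z$, extended to $\R^n$ by $L_zz=0$. If $H<1$, let $L_z=0$. Put $T_z(x)\coloneqq\psi(z)+L_z(x-z)$. The next lemma is Marchaud's argument; we include it to show that $n$ does not enter.

\begin{lem}\label{lem:taylor}
If $\|\psi\|\leq1$ and $\|\Delta_h\psi\|\leq h^H$ throughout, then
\[
|T_z-T_y|_{\sigma,y}\lesssim(\sigma+|z-y|)^H\qquad(y,z\in\sphere).
\]
\end{lem}
\begin{proof}
For a unit vector $v\perp z$, let $\varphi(h)=(\psi(z\cos h+v\sin h)-\psi(z))/h$. Then $\|\varphi(2h)-\varphi(h)\|\leq h^{H-1}$. If $H<1$, we telescope towards $h=\infty$ and get $\|\varphi(h)\|\lesssim h^{H-1}$. If $H>1$, we telescope towards $0$ and get $\|\varphi(h)-L_zv\|\lesssim h^{H-1}$; taking $h=1$ shows that $\|L_z\|\lesssim1$. In either case
\begin{equation}\label{eq:taylor}
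\|\psi(w)-T_z(w)\|\lesssim|w-z|^H\qquad(w\in\sphere).
\end{equation}
Since $(T_z-T_y)(x)=T_z(y)-\psi(y)+(L_z-L_y)(x-y)$, it remains to show that $\|L_z-L_y\|\lesssim d^{H-1}$ when $H>1$ and $d=|z-y|$. By \eqref{eq:taylor}, $T_z-T_y$ is $O(d^H)$ at both points $z\cos\frac d2\pm v\sin\frac d2$. Subtracting the two values bounds $(L_z-L_y)v$. Finally, $(L_z-L_y)z=L_y(y-z)=O(d)$.
\end{proof}

\section{The space $\sfZ$}\label{sec:spaces}

\subsection{Two settings}\label{sec:settings}

The input is the random vector $sZ$, where $s>0$ is independent of $Z$. The space $L_2$ and its norm $\|\cdot\|$ refer to the law of $sZ$. We also fix a Hilbert space $\sfP$ of \underline{profiles} $a:\R\to\R$, normed by $\|a\|^2=\E\,a(sZ_1)^2$.
\begin{itemize}
\item[(S)] Here $\nu\in(0,3)\setminus\{1,2\}$ and $s$ has density proportional to $s^{-\nu-1}e^{-1/(2s^2)}$. Thus $sZ$ has the Student density, proportional to $(1+|x|^2)^{-(n+\nu)/2}$. The space $\sfP$ consists of all profiles of finite norm.
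\item[(G)] Here $s=1$, and $\sfP$ is spanned by $\rho(\xi)$ and $\rho(-\xi)$. Either $\rho$ is the Heaviside function and $\nu\coloneqq0$, or $\rho$ is the ReLU and $\nu\coloneqq2$.
\end{itemize}
We write $a[w]\coloneqq a(\ip w\cdot)$, so that $\|a[w]\|=\|a\|$. From now on, $\Sigma_m$ comprises the sums of $m$ such functions with $a\in\sfP$ and $w\in\sphere$. We put $\Sigma_0=\{0\}$ and $d_m(f)\coloneqq\inf_{g\in\Sigma_m}\|f-g\|$.

\subsection{A family of operators}

Let $A_ka(s)\coloneqq\E[a(sZ_1)\mathrm{He}_k(Z_1)\mid s]/\sqrt{k!}$, and define $Q_k\geq0$ on $\sfP$ by $\ip{Q_ka}{b}=\E[A_ka\cdot A_kb]$. Then $\sum_kQ_k$ is the identity, and $Q_k$ annihilates the profiles whose parity is opposite to that of $k$. Expanding in Hermite polynomials for fixed $s$ gives, for $X\subset\sphere$,
\begin{equation}\label{eq:hermite}
\Bigl\|\sum_{x\in X}a_x[x]\Bigr\|^2=\sum_{k\geq0}\Bigl\|\sum_{x\in X}Q_k^{1/2}a_x\otimes x^{\otimes k}\Bigr\|^2 .
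\end{equation}
The Mellin multipliers of \cite{adz} are functions of the Euler operator $\xi\partial$. Their counterparts in setting (S) are the functions of
\[
\scrL\coloneqq-\partial^2-(\xi\partial)^2+\nu\,\xi\partial,
\]
which is nonnegative and essentially self-adjoint on $C_c^\infty\subset\sfP$ (Appendix \ref{sec:spectral}). In setting (G) we put $\scrL=0$. In both, $\scrD\coloneqq(1+\scrL)^{1/2}$.

\begin{lem}\label{lem:blocks}
There is an orthogonal decomposition $\sfP=\sfP_{\rm aff}\oplus\bigoplus_{i\geq0}\sfP_i$ whose projections commute with $\scrD$, with reflection and with every $Q_k$, such that

(a) $\sfP_{\rm aff}$ consists of affine functions, and $\scrD\asymp2^i$ on $\sfP_i$;

(b) $Q_k\lesssim4^{iH}(1+k)^{-1-H}$ on $\sfP_i$;

(c) on the profiles in $\sfP_i$ which have the parity of $k$,
\[
Q_k\gtrsim4^{iH}\int_{4^i}^\infty e^{-2K}\frac{(2K)^k}{k!}\,\frac{dK}{K^{1+H}}.
\]
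\end{lem}
\begin{proof}
See Appendix \ref{sec:spectral}.
\end{proof}

\subsection{The definition}

\begin{defn}
The unit ball of $\sfZ_r$ is the closed convex hull in $L_2$ of the set $\{g\in\Sigma_r:\|g\|\leq1\}$, and $\sfZ\coloneqq\sfZ_3$. For $\chi\in L_2$ we let
\[
\|\chi\|_{r,*}\coloneqq\sup\{\ip g\chi:g\in\Sigma_r,\ \|g\|\leq1\}.
\]
\end{defn}
By the bipolar theorem, $\|f\|_{\sfZ_r}=\sup\{\ip f\chi:\|\chi\|_{r,*}\leq1\}$.

\begin{defn}
The \underline{Radon transform} of $\chi\in L_2$ is the function $\radon\chi:\sphere\to\sfP$ given by $\ip a{\radon\chi(w)}=\ip{a[w]}\chi$. We set
\[
\|\chi\|_\star\coloneqq\sup\|\radon\chi\|+\sup h^{-H}\|\scrD^{-H}\Delta_h\radon\chi\|+\mathrm{Lip}(\scrD^{-1}\radon\chi),
\]
where the last term is omitted if $H<1$.
\end{defn}

\begin{lem}\label{lem:dual}
$\|\chi\|_\star\lesssim\|\chi\|_{3,*}$.
\end{lem}
\begin{proof}
The first term is $\|\chi\|_{1,*}$. Along a great circle, the second derivative of $w^{\otimes k}$ has squared norm $3k^2-2k$. So \eqref{eq:hermite} and Lemma \ref{lem:blocks}(a,b) give
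\[
\|a[w_+]-2a[w]+a[w_-]\|^2\lesssim\sum_k\min(1,k^2h^4)\ip{Q_ka}a\lesssim h^{2H}\|\scrD^Ha\|^2 .
\]
If $H>1$, splitting the sum at $k=4^i$ shows that $\sum_kkQ_k\lesssim4^i$ on $\sfP_i$. Since $\|w^{\otimes k}-w'^{\otimes k}\|^2\leq k|w-w'|^2$, we then also have $\|a[w]-a[w']\|\lesssim|w-w'|\,\|\scrD a\|$. Now pair these elements of $\Sigma_3$ with $\chi$.
\end{proof}

\subsection{Discussion}

In setting (G), $\sfZ_1$ is the usual variation space of the activation function \cite{bach}, with an equivalent norm. In setting (S), a dual Radon transform $f=\int h(w,\ip w\cdot)\,dw$ satisfies
\[
\|f\|_\sfZ\leq\|f\|_{\sfZ_1}\leq\int\|h(w,\cdot)\|\,dw\leq\int\|h(w,\cdot)\|_\infty\,dw,
\]
and the last integral is the mixed norm of \cite{adz}. Likewise, a real Fourier transform $f$ of $\phi\in L_1$ is an average of cosine ridge functions, so $\|f\|_{\sfZ_1}\leq\|\phi\|_1$. Thus $\sfZ$ contains the Barron spaces. In passing from $\sfZ_1$ to $\sfZ$ we admit densities which are rougher in the direction $w$, provided that they are correspondingly smoother with respect to $\scrD$.

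\section{A single scale}\label{sec:base}

Throughout this section $\mu$ is a measure on $X$ and $m\geq\max(|X|,4)$. We reverse Lemma \ref{lem:energy}(a), at a cost which depends on the number of points but not on their position or on the dimension.

\begin{theorem}\label{thm:base}
$\Gamma(\mu,t)\leq\kappa\sqrt{|X|}\,E(\mu,t)$, where $\kappa\geq1$ depends only on $m$ and $\nu$ and satisfies $\kappa\lesssim(\log m)^{\beta/(2-\beta)}$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:base}}

Let $\sigma\leq\tau$ and $|F|_{\tau,X}\leq1$. Put
\[
F_z(x)\coloneqq e^{-|x-z|^2/(2\tau^2)}\bigl(F(z)+DF(z)(x-z)\bigr),\qquad\tilde F\coloneqq\sum_{z\in X}\phi_z^\sigma F_z.
\]

\fbox{Proof that $|F-\tilde F|_{\sigma,X}\lesssim(\sigma/\tau)^2\log m$}

Let $y\in X$ and $|x-y|<\sigma$. We have $\|\partial_v^rF_z\|\lesssim\tau^{-r}$ on $\R^n$, and therefore
\[
\|\partial_v^r(F_z-F)(x)\|\lesssim\tau^{-2}|x-z|^{2-r}\qquad(r\leq2).
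\]
For $|x-z|\geq\tau$ this is the triangle inequality. For $|x-z|<\tau$ it is Taylor's theorem, because $F_z$ and $F$ agree to first order at $z$. Hence $|F_z-F|_{\sigma,y}\lesssim(\sigma/\tau)^2(1+|z-y|/\sigma)^2$, and Lemma \ref{lem:glue} applies.

\fbox{Proof that $|\mu(\tilde F)|\lesssim\sqrt{|X|}\,G(\mu,\sigma)$}

Let $\Theta=\Theta_{1/(2\tau^2)}$. The terms $k=0,1$ of \eqref{eq:fock} show that $F_z=B_z\Theta$ for an operator $B_z$ of norm at most $\sqrt2$. Let $p_x$ be the density of $x+\sigma Z$, let $K'\geq0$, and set
\[
U_x=\sqrt{p_x}\otimes a_x\otimes\Theta_{K'}(x),\qquad V_x=\sqrt{p_x}\otimes\Theta(x)\otimes\Theta_{K'}(x).
\]
We regard these as square integrable vector-valued functions of $y\in\R^n$, with Lebesgue measure. Let $M$ be multiplication by $B_{\hat z(y)}\otimes\mathrm{Id}$. Then $\|M\|\leq\sqrt2$ and $\ip{U_x}{MV_x}=\ip{a_x}{\tilde F(x)}$. As $\int\sqrt{p_xp_{x'}}=e^{-|x-x'|^2/(8\sigma^2)}$, Lemma \ref{lem:rank} gives
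\[
|\mu(\tilde F)|^2\leq2|X|\,\|\mu\|_K^2,\qquad K=\frac1{4\sigma^2}+\frac1{2\tau^2}+2K'.
\]
Every $K\geq1/\sigma^2$ arises in this way, so we may average over $K\in[1/\sigma^2,4/\sigma^2]$.

\fbox{Absorbing the error}

For a scale $q\leq1$ and some $c_0\lesssim1$, we have shown that
\[
\Gamma(\mu,\tau)\leq c_0\sqrt{|X|}\,G(\mu,q\tau)+c_0q^2\log m\cdot\Gamma(\mu,q\tau).
\]
The number $\Gamma^*\coloneqq\sup_{\tau\leq t}(\tau/t)^\beta\Gamma(\mu,\tau)$ is finite, being at most $\sum_x\|a_x\|$. It satisfies
\[
\Gamma^*\leq c_0q^{-\beta}\sqrt{|X|}\,E(\mu,t)+c_0q^{2-\beta}\log m\cdot\Gamma^* .
\]
Take the largest $q\leq1$ with $c_0q^{2-\beta}\log m\leq\frac12$. \qed

\subsection{Two refinements}

Arbitrarily many scales may be relevant to a single network, so we cannot pay $\sqrt m$ at each of them. The next two lemmas let us treat distant clusters separately and leave a tight cluster out of the count.

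\begin{lem}\label{lem:separate}
If $X$ is partitioned into sets $C$ at mutual distance at least $mt$, then
\[
\sum_CE(\mu|_C,t)^2\lesssim\sum_{\sigma\leq t}(\sigma/t)^{2\beta}G(\mu,\sigma)^2 .
\]
\end{lem}
\begin{proof}
Fix $\sigma\leq t$. For $x,x'$ within $\sigma$ of different parts, let $k(x,x')=\int_1^4e^{-u|x-x'|^2/\sigma^2}du$. For $x,x'$ within $\sigma$ of the same part, let $k(x,x')=0$. Then
\[
G(\mu,\sigma)^2-\sum_CG(\mu|_C,\sigma)^2=\mu(F),\qquad F(x)\coloneqq\sum_{x'\in X}k(x,x')a_{x'}.
\]
With $\eta=e^{-(mt/\sigma)^2/8}$ we have $|\sigma^r\partial_v^rk(x,\cdot)|_{\sigma,X}\lesssim\eta$ for $r\leq2$, where $\partial_v$ acts on $x$. Since $\|\sum_x\phi(x)a_x\|\leq\Gamma(\mu,\sigma)|\phi|_{\sigma,X}$ for scalar $\phi$, we get $|F|_{\sigma,X}\lesssim\eta\Gamma(\mu,\sigma)$. By Theorem \ref{thm:base} and \eqref{eq:scaling},
\[
(\sigma/t)^{2\beta}|\mu(F)|\lesssim\eta\,\kappa^2m\,E(\mu,t)^2 .
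\]
The sum of $\eta\kappa^2m$ over $\sigma\leq t$ is $O(1)$. It remains to bound the suprema which define $E^2$ by sums.
\end{proof}

\begin{lem}\label{lem:cluster}
Let $z\in Y\subset X$, and let $Y$ have diameter $d$ and distance at least $d/m$ from $X\setminus Y$. Suppose that $\epsilon\coloneqq\kappa m^3(d/t)^{2-\beta}\leq1$. Then $\omega\coloneqq1-\gamma_{z,t}$ satisfies
\[
\Gamma(\omega\mu,t)\lesssim\bigl(\kappa\sqrt{|X\setminus Y|}+\epsilon\bigr)E(\mu,t).
\]
\end{lem}
\begin{proof}
Let $\mu'$ and $\mu''$ be the restrictions of $\omega\mu$ to $Y$ and to $X\setminus Y$. We claim that
\begin{equation}\label{eq:tiny}
\Gamma(\mu',\sigma)\lesssim\epsilon\,(t/\sigma)^\beta E(\mu,t)\qquad(\sigma\leq t).
\end{equation}
If $d=0$, then $\mu'=0$. Otherwise pick a scale $\tau\in[\frac d{4m},\frac d{2m}]$, and note that $\tau\leq t$. The $\tau$-neighborhoods of $Y$ and $X\setminus Y$ are disjoint. Let $\omega'$ equal $\omega$ on the former and $0$ on the latter. As $\omega$ and its gradient vanish at $z$, we have $|\omega'|_{\tau,X}\lesssim(d/t)^2$. Since $\mu'(F)=\mu(\omega'F)$, Theorem \ref{thm:base} and \eqref{eq:scaling} give
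\[
\Gamma(\mu',\sigma)\lesssim(d/t)^2\,\Gamma(\mu,\min(\sigma,\tau))\leq(d/t)^2\kappa\sqrt m\,(t/\sigma)^\beta(t/\tau)^\beta E(\mu,t),
\]
which proves \eqref{eq:tiny}.

By \eqref{eq:tiny} and Lemma \ref{lem:energy}(a,b), the measure $\mu''=\mu-\gamma_{z,t}\mu-\mu'$ satisfies $E(\mu'',t)\lesssim E(\mu,t)$. Apply Theorem \ref{thm:base} to $\mu''$ on the set $X\setminus Y$, and add \eqref{eq:tiny} with $\sigma=t$.
\end{proof}

\section{Smoothness \& neural networks}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
In settings (S) and (G), for all $n\geq2$, $m\geq1$, $g\in\Sigma_m$ and $\chi\in L_2$,
\begin{equation}\label{eq:main}
|\ip g\chi|\lesssim\sqrt m\,\log^c(2m)\,\|g\|\,\|\chi\|_\star .
\end{equation}
Consequently, $\|\chi\|_{3,*}\asymp\|\chi\|_\star$ and $\|g\|_\sfZ\lesssim\sqrt m\log^c(2m)\|g\|$.
\end{theorem}

The first consequence follows from \eqref{eq:main} with $m=3$ and Lemma \ref{lem:dual}, and the second then follows by duality. The exponent $\frac12$ cannot be lowered (Appendix \ref{sec:strassen}). To state the characterization of rates, let
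\begin{gather*}
\mathcal K(f,\delta)\coloneqq\inf_{h\in\sfZ}\bigl(\|f-h\|+\delta\|h\|_\sfZ\bigr),\\
\|f\|_{\sfA^b}\coloneqq\sup_{m\geq0}\sqrt{m+1}\,\log^b(m+2)\,d_m(f).
\end{gather*}

\begin{cor}\label{cor:rates}
For every $f\in L_2$ and $m\geq1$,
\[
d_{3m}(f)\leq\mathcal K(f,m^{-1/2})\lesssim\frac{\log^c(2m)}{\sqrt m}\sum_{k=0}^m\frac{d_k(f)}{\sqrt{k+1}}.
\]
Moreover, $\|f\|_{\sfA^0}\lesssim\|f\|_\sfZ\lesssim\|f\|_{\sfA^{c+2}}$.
\end{cor}
Thus, for $0<\theta\leq1$, the bounds $d_m(f)=O(m^{-\theta/2})$ and $\mathcal K(f,\delta)=O(\delta^\theta)$ are equivalent up to logarithmic factors, uniformly in the dimension.
\begin{proof}
Maurey's lemma \cite[Lemma 1]{barron} says that a point in the closed convex hull of a subset of a Hilbert unit ball has distance at most $m^{-1/2}$ from the convex combinations of $m$ of its elements. This gives both left-hand inequalities.

The others follow by the usual telescoping argument \cite[Ch.\ 7]{devore}. Let $g_{-1}=0$, and let $g_l\in\Sigma_{2^l}$ be nearly best approximations of $f$. Up to errors which we may make as small as we like, Theorem \ref{thm:main} gives
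\[
\|g_l-g_{l-1}\|_\sfZ\lesssim2^{l/2}(l+1)^c\,d_{\lfloor2^{l-1}\rfloor}(f).
\]
Summing over $2^l\leq m$ and using that $d_k$ decreases bounds $\mathcal K$. Summing over all $l$ bounds $\|f\|_\sfZ$, because the unit ball of $\sfZ$ is closed in $L_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\fbox{Reductions}

Split each profile into its component in $\sfP_{\rm aff}$ and the even and odd parts of the rest. By \eqref{eq:hermite} this splits $g$ into three orthogonal elements of $\Sigma_m$. The first is affine and lies in $\Sigma_1$, where \eqref{eq:main} is trivial. We may thus assume that all profiles have the same parity $e\in\{0,1\}$. By continuity we may also assume that they lie in $\sfP_0\oplus\dots\oplus\sfP_I$ for some $I$. Let $\Pi_i$ project onto $\sfP_i$ if $i\leq I$, and put $\Pi_i=0$ otherwise.

Using $a[w]=(-1)^ea[-w]$, we write $g=\sum_{x\in X}a_x[x]$ with $X=-X$ and $a_{-x}=(-1)^ea_x$. After replacing $m$ by $4m$ we have $m\geq\max(|X|,4)$. Let $\mu=\sum_xa_x\delta_x$.

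Averaging $\chi$ over rotations against a smooth approximate identity on $SO(n)$ makes $\radon\chi$ smooth and does not increase $\|\chi\|_\star$. So let $\radon\chi$ be smooth and $\|\chi\|_\star\leq1$. Put
\[
\psi\coloneqq\sum_i\Pi_i\radon\chi,\qquad\tilde\psi\coloneqq\sum_i\sigma_i^H\Pi_i\radon\chi .
\]
Then $\ip g\chi=\mu(\psi)$. By Lemma \ref{lem:blocks}(a), a constant multiple of $\tilde\psi$ satisfies the hypotheses of Lemma \ref{lem:taylor}. Let $T_z$ be the Taylor polynomials of $\tilde\psi$. Then
\begin{equation}\label{eq:lambda}
\sigma_j^{-H}\Pi_jT_z(x)=\Pi_j\psi(z)+\Pi_j\Lambda_z(x-z)/\sigma_j,\qquad\|\psi(z)\|+\|\Lambda_z\|\lesssim1 .
\end{equation}
Here $\Lambda_z=0$ if $H<1$. If $H>1$, then $\Lambda_z$ is the derivative of $\sum_i\sigma_i\Pi_i\psi$ at $z$, and its operator norm is controlled by the last term of $\|\chi\|_\star$.

\fbox{Clusters}

For $j\geq0$, join two points of $X$ whose distance is less than $m\sigma_j$. Let $\mathcal C_j$ be the set of connected components. These partitions are nested, and they consist of singletons for large $j$.

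We give each cluster a \underline{center}, as in the heavy path decomposition of a tree \cite{sleator}. A singleton is its own center. Any other $C\in\mathcal C_j$ inherits the center of one of its largest subclusters in $\mathcal C_{j+1}$. A center remains a center at all later levels. When the center of the cluster containing a given point changes, the size of that cluster is at least halved. So this happens at most $\log_2m$ times for each point.

Let $b$ be a positive integer. For $C\in\mathcal C_j$ with center $z$, let $Y\in\mathcal C_{j+b}$ be the cluster containing $z$, and let $d$ be its diameter. Then $d\leq m^22^{-b}\sigma_j$ and $\operatorname{dist}(Y,C\setminus Y)\geq d/m$. Call $C$ \underline{new} if $j\geq1$ and $z$ is not a center at level $j-1$. Put
\[
N_{j,C}\coloneqq\begin{cases}|C|&\text{if $C$ is new,}\\|C\setminus Y|&\text{otherwise,}\end{cases}\qquad\epsilon_{j,C}\coloneqq\kappa m^3(d/\sigma_j)^{2-\beta}.
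\]
Each $d$ is the distance between two points of $C$, and a pair of points lies in at most one cluster per level. Summing a geometric series for each pair gives
\[
\sum_{j,C}\epsilon_{j,C}^2\lesssim\kappa^2m^8(m^22^{-b})^{2(2-\beta)}.
\]
We fix $b\lesssim\log m$ so that this sum is at most $1$. A point counted by $N_{j,C}$ changes its center between levels $j-1$ and $j+b$. Therefore
\begin{equation}\label{eq:count}
\sum_{j,C}\epsilon_{j,C}^2\leq1,\qquad\sum_{j,C}N_{j,C}\leq(b+1)\,m\log_2m\lesssim m\log^2m.
\end{equation}

\fbox{Energies}

Let $\mu_j\coloneqq\sum_{i\leq j}(\sigma_j/\sigma_i)^H\Pi_i\mu$. For $C\in\mathcal C_j$, let $\mu_{j,C}\coloneqq\mu_j|_C$ and $E_{j,C}\coloneqq E(\mu_{j,C},\sigma_j)$. We claim that
\begin{equation}\label{eq:total}
\sum_{j,C}E_{j,C}^2\lesssim\|g\|^2 .
\end{equation}
By Lemma \ref{lem:separate}, and because $\beta>H$, the left side is at most a constant times
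\begin{align*}
\sum_{i\leq j\leq l}4^{(j-l)\beta+(i-j)H}G(\Pi_i\mu,\sigma_l)^2&\lesssim\sum_{i\leq l}4^{(i-l)H}G(\Pi_i\mu,\sigma_l)^2\\
&\lesssim\sum_i4^{iH}\int_{4^i}^\infty\|\Pi_i\mu\|_K^2\,\frac{dK}{K^{1+H}} .
\end{align*}
Since $X\subset\sphere$, formula \eqref{eq:fock} with $z=0$ gives
\[
\|\Pi_i\mu\|_K^2=\sum_ke^{-2K}\frac{(2K)^k}{k!}\Bigl\|\sum_x\Pi_ia_x\otimes x^{\otimes k}\Bigr\|^2 .
\]
By the symmetry of $\mu$, only $k$ of parity $e$ contribute. Now Lemma \ref{lem:blocks}(c) and \eqref{eq:hermite} give \eqref{eq:total}.

\fbox{Decomposing $\psi$}

Let $S_j\coloneqq\sum_{z\in X}\phi_z^{\sigma_j}T_z$. Lemmas \ref{lem:glue} and \ref{lem:taylor} give $|S_j-T_y|_{\sigma_j,y}\lesssim\sigma_j^H\log m$ for $y\in X$. By Lemma \ref{lem:taylor} again,
\begin{equation}\label{eq:S}
|S_j-T_z|_{\sigma_j,y}\lesssim\sigma_j^H\log m\cdot(1+|z-y|/\sigma_j)^2\qquad(y,z\in X).
\end{equation}
Near a cluster $C\in\mathcal C_j$ with center $z$, put $\gamma_j=\gamma_{z,\sigma_j}$, $\omega_j=1-\gamma_j$ and
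\[
U_j\coloneqq\gamma_jT_z+\omega_jS_j=S_j+\gamma_j(T_z-S_j).
\]
For large $j$ every point is a center, and then $U_j=\tilde\psi$ on $X$. So on $X$ we have $\Pi_i\psi=\sigma_i^{-H}\Pi_i\bigl(U_i+\sum_{j>i}(U_j-U_{j-1})\bigr)$. Writing $\Pi_{<j}=\sum_{i<j}\Pi_i$, we obtain $\mu(\psi)=J_1+J_2+J_3$, where
\begin{gather*}
J_1=\sum_{j,C}\mu_{j,C}(\gamma_j\sigma_j^{-H}\Pi_jT_z),\qquad J_2=\sum_{j,C}\mu_{j,C}(\omega_j\sigma_j^{-H}\Pi_jS_j),\\
J_3=\sum_{j\geq1,\,C}\mu_{j,C}\bigl(\sigma_j^{-H}\Pi_{<j}(U_j-U_{j-1})\bigr).
\end{gather*}

\fbox{Bounding $J_1$}

We group the terms by their center $z$. Let $C_z$ be the first, hence largest, cluster with center $z$. Each point lies in at most $1+\log_2m$ of the $C_z$. Summing over the pairs $(j,C)$ with center $z$, put
\[
u_z\coloneqq\sum_{(j,C)}\sum_{x\in C}\gamma_j(x)\Pi_ja_x,\qquad V_z\coloneqq\sum_{(j,C)}\sum_{x\in C}\gamma_j(x)\Pi_ja_x\otimes\frac{x-z}{\sigma_j}.
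\]
By \eqref{eq:lambda}, $J_1=\sum_z\bigl(\ip{u_z}{\psi(z)}+\ip{V_z}{\Lambda_z}\bigr)$. The tensor $V_z$ has rank at most $|C_z|$, so $|\ip{V_z}{\Lambda_z}|\lesssim\sqrt{|C_z|}\,\|V_z\|$. Terms with different $j$ are orthogonal, so Lemma \ref{lem:energy}(c) gives $\|u_z\|^2+\|V_z\|^2\lesssim\sum_{(j,C)}E_{j,C}^2$. By Cauchy--Schwarz and \eqref{eq:total},
\[
|J_1|\lesssim\Bigl(\sum_z|C_z|\Bigr)^{1/2}\|g\|\lesssim\sqrt{m\log m}\,\|g\| .
\]

\fbox{Bounding $J_2$ and $J_3$}

We claim that in either sum the term with index $(j,C)$ has absolute value
\begin{equation}\label{eq:term}
\lesssim\log m\cdot\bigl(\kappa\sqrt{N_{j,C}}+\epsilon_{j,C}\bigr)E_{j,C}.
\end{equation}
By \eqref{eq:lambda} and \eqref{eq:S} with $z=y$, we have $|\sigma_j^{-H}\Pi_jS_j|_{\sigma_j,C}\lesssim\log m$. For $J_2$ the claim is therefore Lemma \ref{lem:cluster}, applied to $\mu_{j,C}$ on the set $C$.

For $J_3$ we draw two more bounds from \eqref{eq:S}. Let $\Psi$ be a fixed smooth function on $[0,\infty)$ which decays exponentially along with its first two derivatives. Then, for $z'\in X$ and $l\in\{j-1,j\}$,
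\begin{equation}\label{eq:weighted}
|S_j-S_{j-1}|_{\sigma_j,X}+\bigl|\Psi(|\cdot-z'|^2/\sigma_j^2)\,(S_l-T_{z'})\bigr|_{\sigma_j,X}\lesssim\sigma_j^H\log m .
\end{equation}
Taking $\Psi=\Phi$ and $\Psi=\Phi(\cdot/4)$ gives $|U_j-U_{j-1}|_{\sigma_j,C}\lesssim\sigma_j^H\log m$. If $C$ is new, \eqref{eq:term} now follows from Theorem \ref{thm:base}. If $C$ is not new, then $U_j$ and $U_{j-1}$ use the same center $z$, and
\[
U_j-U_{j-1}=\omega_j\Bigl[(S_j-S_{j-1})+\Bigl(1-\frac{\omega_{j-1}}{\omega_j}\Bigr)(S_{j-1}-T_z)\Bigr].
\]
On $[0,\infty)$ the function $1-\Phi$ vanishes only at $0$, and that zero is simple. Hence $\Psi=1-(1-\Phi(\cdot/4))/(1-\Phi)$ is admissible in \eqref{eq:weighted}, which thus bounds the bracket. Lemma \ref{lem:cluster} gives \eqref{eq:term} again.

Finally, we sum \eqref{eq:term} using Cauchy--Schwarz, \eqref{eq:count} and \eqref{eq:total}:
\[
|J_2|+|J_3|\lesssim\kappa\sqrt m\,\log^2m\cdot\|g\|\lesssim\sqrt m\,\log^cm\cdot\|g\| .
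\]
This proves \eqref{eq:main}. \qed

\subsection{Back to single neurons}

Triples of neurons are needed for functions with fine angular structure. For other functions the classical space $\sfZ_1$ suffices. To measure angular regularity we use the Abel means of \cite{adz}. Let $f_\ell$ be the component of $f$ which is a spherical harmonic of degree $\ell$ on each sphere about the origin, and let $f_R\coloneqq\sum_\ell R^\ell f_\ell$.

\begin{cor}\label{cor:barron}
Let $\epsilon,\delta\in(0,\frac12]$ and $R=1-\delta$. Suppose that $\|f\|\leq1$, $\|f-f_R\|\leq\epsilon$ and $d_m(f)<\epsilon$. Then there is an $h$ with $\|f-h\|\leq3\epsilon$ and
\[
\|h\|_{\sfZ_1}\lesssim\delta^{-3}\sqrt m\,\log^{c+3}\frac m{\epsilon\delta}.
\]
\end{cor}
\begin{proof}
Pick $g\in\Sigma_m$ within $\epsilon$ of $f$. Then $\|g\|\leq2$ and $\|f-g_R\|\leq2\epsilon$. Let $\chi\in L_2$. Since $\radon$ commutes with $O(n)$, the function $\radon\chi_R$ is a Poisson integral of $\radon\chi$, so it is bounded by $\|\chi\|_{1,*}$.

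Consider the $k$th Fourier coefficient of $\radon\chi_R$ along a great circle. It is a value of $\radon P_k\chi_R$, where $P_k$ projects onto frequency $k$ for the rotations in the plane of that circle. As $P_k\chi_\ell=0$ for $\ell<|k|$, its norm is at most $R^{|k|}\|\chi\|$. The derivatives of order at most two along great circles control $\|\cdot\|_\star$, so
\[
\|\chi_R\|_\star\lesssim\sum_{k\in\mathbb Z}(1+k^2)\min\bigl(\|\chi\|_{1,*},R^{|k|}\|\chi\|\bigr).
\]
Split the sum where $|k|$ is a large multiple of $\delta^{-1}\log\frac m{\epsilon\delta}$. Then \eqref{eq:main} gives
\[
\ip{g_R}\chi=\ip g{\chi_R}\leq M\|\chi\|_{1,*}+\epsilon\|\chi\|
\]
with $M$ of the asserted size. By the Hahn--Banach theorem, $g_R$ is within $\epsilon$ of the ball of radius $M$ in $\sfZ_1$.
\end{proof}

\begin{rem}
For bounded Lipschitz $f$, one can choose $\delta$ independently of $n$. Indeed, for fixed $s$ the component $f_\ell$ is orthogonal to the polynomials of degree less than $\ell$. The Ornstein--Uhlenbeck operator commutes with rotations, so $\sum_\ell\ell\,\E[f_\ell^2\mid s]\leq s^2\mathrm{Lip}(f)^2$. Hence
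\[
\|f-f_R\|^2\leq\E\min\bigl(\|f\|_\infty^2,\ \delta s^2\mathrm{Lip}(f)^2\bigr).
\]
Conversely, Maurey's lemma turns a $\sfZ_1$ norm $M$ into width $\lceil M^2/\epsilon^2\rceil$ at the cost of an error $\epsilon$. So for such $f$ the width required is the square of the variation norm required, up to logarithms, a constant factor in the accuracy, and factors depending only on the accuracy and on the two bounds for $f$.
\end{rem}

\subsection{Discussion}\label{sec:discussion}

In our two settings, Corollary \ref{cor:rates} supports the proposal of \cite{adz} in a strong form. It is not just Barron functions that have hidden smoothness. Up to logarithms, every function approximable at Barron's rate has it, with a norm controlled independently of $n$. Since the dual Radon transform smooths by $\frac{n-1}2$ derivatives and the directions form a manifold of dimension $n-1$, this also fits the folklore formula (smoothness)/(dimension) $=\frac12$. That last observation is only an interpretation. A different approach to the same question, through bit complexity, is taken in \cite{maoxu}.

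Descriptions of variation spaces by the Radon transform, such as \cite{ongie}, concern networks whose weights have bounded sum. Theorem \ref{thm:main} starts from a bound on the width alone. Lower bounds with unrestricted weights are known for Sobolev balls \cite{maiorov} and for specially constructed functions \cite{eldan}, whereas Corollary \ref{cor:rates} applies to each $f\in L_2$. Our definition of $\sfZ$ carries the idea of \cite{dnps} one step further: there single neurons of small norm are scaled up, and here small differences of neurons are.

Bounds by $\mathcal K$-functionals are also what greedy algorithms achieve \cite{bcdd}. Corollary \ref{cor:rates} shows that for the dictionary $\Sigma_3$, and for rates up to $m^{-1/2}$, these bounds lose only logarithms against the best possible choice of all neurons at once.

Several questions remain open. In setting (S) our inverse theorem applies to every activation function with neurons in $L_2$, but the direct theorem uses freely chosen profiles. We have not treated the values $\nu=1,2,3$ in that setting, nor rates faster than $m^{-1/2}$, nor uniform approximation. We do not expect the exponent $c$ to be optimal. Finally, Theorem \ref{thm:strassen} shows that for lighter tails there is a second, algebraic way to save neurons. It would be interesting to know how much it can save.

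\appendix

\section{Lighter tails need not admit a converse}\label{sec:strassen}

The definitions of $\Sigma_m$ and $\sfZ_r$ in setting (S) make sense for every $\nu>0$. They also make sense for $s=1$ with all square integrable profiles, which we call the case $\nu=\infty$. The example below plays Strassen's bound on the rank of matrix multiplication \cite{strassen} against the nuclear norm of that tensor, which was computed in \cite{derksen}.

\begin{theorem}\label{thm:strassen}
Let $3<\nu\leq\infty$, $q\geq1$, $m=6\cdot7^q$ and $n=1+2\cdot4^q$. There is a nonzero $g\in\Sigma_m$ such that, for all $r\geq1$,
\[
\|g\|_{\sfZ_r}\geq\frac{(m/6)^\theta}{2r}\,\|g\|,\qquad\text{where }\theta=\frac{\log8}{2\log7}>0.534 .
\]
\end{theorem}
\begin{proof}
Let $N=2^q$ and write $x=(\xi,U,V)$, where $\xi\in\R$ and $U,V$ are $N\times N$ matrices. Since $\E s^3<\infty$, the inner product $\E[s^4a(\xi)b(\xi)]$ is finite on $C_c(\R)$. Let $B(\xi)$ be an $N\times N$ matrix whose entries lie in $C_c(\R)$ and are orthonormal for it. Put
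\[
f(x)\coloneqq\operatorname{tr}(B(\xi)UV),\qquad\text{so that }\|f\|^2=N^3 .
\]
An element of $\Sigma_r$ is a function of $\xi$, $PU$ and $P'V$ for some orthogonal projections $P,P'$ of rank at most $r$ on the space of matrices. The conditional expectation of $f$ given these and $s$ is $\operatorname{tr}(B(\xi)(PU)(P'V))$. If $(U_i)$ and $(V_j)$ are orthonormal bases of the two ranges, its squared norm is $\sum_{i,j}\|U_iV_j\|^2\leq r^2$, where the matrix norm is the Hilbert--Schmidt norm. Hence $\|f\|_{r,*}\leq r$.

By \cite{strassen}, the trilinear form $\operatorname{tr}(BUV)$ is a sum of $7^q$ products of a linear form in $B$, one in $U$ and one in $V$. By polarization, $f$ is a sum of $2\cdot7^q$ functions $b(\xi)y^2$, where $b\in C_c(\R)$ and $y$ is a unit linear form in $(U,V)$. Let $a''=b$. Then $a$ grows at most linearly, so
\[
\frac{a(\xi+hy)-2a(\xi)+a(\xi-hy)}{h^2}=y^2\int_{-1}^1(1-|u|)\,b(\xi+uhy)\,du
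\]
belongs to $\Sigma_3$. It tends to $b(\xi)y^2$ in $L_2$ as $h\to0$. For $\nu<\infty$ this holds because the shears $(\xi,y)\mapsto(\xi+hy,y)$ with $|h|\leq1$ change the density by a bounded factor, and so act strongly continuously. For $\nu=\infty$ it follows from dominated convergence.

Thus $f$ lies in the closure of $\Sigma_m$. Any $g\in\Sigma_m$ close enough to $f$ satisfies $r\|g\|_{\sfZ_r}\geq\ip gf\geq\frac12N^{3/2}\|g\|$, and $N^{3/2}=(m/6)^\theta$.
\end{proof}

\begin{rem}
The factor $\sqrt m$ in \eqref{eq:bernstein} is necessary in both (S) and (G). Fix a unit profile $a$ with $Q_ka\neq0$ for some $k\geq2$. For $6\mid m$ and $n\geq m$, let $g=\sum_{j\leq m}(-1)^ja[e_j]$. Then $\|g\|^2\leq m$ by \eqref{eq:hermite}. If $P$ is an orthogonal projection of rank $r$, then $\|P^{\otimes k}\sum_j(-1)^je_j^{\otimes k}\|^2\leq\sum_j|Pe_j|^2\leq r$. Hence $d_{m/2}(g)^2\geq\frac m2\ip{Q_ka}a$, and Maurey's lemma forces $\|g\|_\sfZ\gtrsim m$.
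\end{rem}

\section{Proof of Lemma \ref{lem:blocks}}\label{sec:spectral}

We first note that
\begin{equation}\label{eq:poisson}
\int_1^\infty e^{-2K}\frac{(2K)^k}{k!}\,\frac{dK}{K^{1+H}}\lesssim(1+k)^{-1-H}.
\end{equation}
This is trivial for $k\leq1$. For $k\geq2$ it follows from Euler's gamma integral and Stirling's formula.

\fbox{Setting (G)}

For the Heaviside function, let $\sfP_{\rm aff}$ and $\sfP_0$ be spanned by $1$ and $\operatorname{sgn}\xi$ respectively. For the ReLU, use $\xi$ and $|\xi|$. All other $\sfP_i$ are zero. The classical Hermite expansions show that the squared coefficients of $\operatorname{sgn}\xi$ are $\asymp k^{-3/2}$ for odd $k$, and those of $|\xi|$ are $\asymp(1+k)^{-5/2}$ for even $k$. Together with \eqref{eq:poisson}, this proves the lemma.

\fbox{Setting (S): a recurrence}

Let $p=\nu/2$. The substitution $\xi=\sinh u$ turns the law of $sZ_1$ into a multiple of $(\cosh u)^{-\nu}du$, and $\scrL$ into $-\partial_u^2+\nu\tanh u\,\partial_u$. This operator is nonnegative, and it is unitarily equivalent to $-\partial_u^2$ plus a bounded potential. It is therefore essentially self-adjoint on $C_c^\infty$. It commutes with reflection.

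Let $a\in C_c^\infty$ and $D_k=s\partial_s-k$. Gaussian integration by parts gives $A_ka(s)=s^k\E[a^{(k)}(sZ_1)\mid s]/\sqrt{k!}$, and then
\[
D_kA_ka=\sqrt{(k+1)(k+2)}\,A_{k+2}a=s^2A_k(a''),\qquad s\partial_sA_ka=A_k(\xi a').
\]
With respect to the law of $s$, the formal adjoint of $D_k$ is $D_k^*=-s\partial_s+\nu-k-s^{-2}$. No boundary terms arise, since the $A_ka$ are bounded and $s^{-\nu}e^{-1/(2s^2)}$ vanishes at both ends. The identities above give $D_k^*D_kA_ka=A_k(\scrL+k(k-\nu))a$. Hence
\begin{equation}\label{eq:recurrence}
(k+1)(k+2)\,Q_{k+2}=Q_k\bigl(\scrL-p^2+(k-p)^2\bigr)
\end{equation}
on $C_c^\infty$, and by closure on the domain of $\scrL$. In particular, $Q_k\scrL$ extends to a bounded symmetric operator. Taking adjoints shows that this operator is $\scrL Q_k$. So $Q_k$ commutes with the spectral projections of $\scrL$.

Let $\sfP_{\rm aff}$ and $\sfP_0$ be the spectral subspaces of $\scrL$ for $[0,p^2)$ and $[p^2,4)$. For $i\geq1$, let $\sfP_i$ be the one for $[4^i,4^{i+1})$. If $k\geq2$, then $\frac12(D_k+D_k^*)\leq p-k<0$, which gives the Hardy inequality $\|D_kA_ka\|\geq(k-p)\|A_ka\|$. By \eqref{eq:recurrence} this says that $Q_k(\scrL-p^2)\geq0$. So $Q_k$ vanishes on $\sfP_{\rm aff}$ for all $k\geq2$, and the profiles in that space are affine. This proves (a).

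\fbox{Setting (S): solving the recurrence}

Fix $i$ and a parity, let $k$ run over the indices of that parity, and let $\lambda$ lie in the interval defining $\sfP_i$. Put
\[
r_k\coloneqq\frac{\lambda-p^2+(k-p)^2}{(k+1)(k+2)}.
\]
As $p$ is not an integer, $1\lesssim r_k\leq1+\lambda/(k+1)^2$. Let $k_0$ be the first index with $k_0\geq\max(1,\frac{\lambda-2}6)$, so that $k_0\asymp4^i$. Then $r_k\geq1$ for $0<k<k_0$, while
\[
\log r_k=-\frac{\nu+3}k+O(4^i/k^2)\qquad\text{for }k\geq k_0 .
\]
A positive solution of $q_{k+2}=r_kq_k$ therefore satisfies $q_k\lesssim q_{k_0}$ for $k<k_0$, and $q_k\asymp q_{k_0}(k_0/k)^{1+H}$ for $k\geq k_0$. Normalize it by $\sum_kq_k=1$. Then $q_{k_0}\asymp4^{-i}$.

Since $\sum_kQ_k$ is the identity, \eqref{eq:recurrence} shows that $Q_k=q_k(\scrL)$ on the profiles in $\sfP_i$ of the chosen parity. This gives (b). By \eqref{eq:poisson} it also gives (c) for $k\geq k_0$.

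Finally, let $k<k_0$. For $K\geq4^i$ we have $k\leq\frac23K$, and so $e^{-2K}(2K)^k/k!\leq2^ke^{-K}\leq e^{-K/2}$. The right side of (c) is thus $O(e^{-4^i/2})$. On the other hand,
\[
q_k\geq q_{k_0}\prod_{l\geq1}(1+\lambda/l^2)^{-1}\geq q_{k_0}e^{-\pi\sqrt\lambda}\gtrsim e^{-4^i/2}.
\]
This proves (c) in the remaining case. \qed

\end{document}
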